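# AN ARITHMETIC CRITERION FOR THE BLACK-BOX SOLVABILITY OF TOPOLOGICALLY FEASIBLE EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m\ge3$ equality constraints on a fixed compact polyhedron, with prescribed values on a subpolyhedron that force a feasible point to exist. No regularity is assumed. We determine which classical convergence arguments can find an approximately feasible point through a deterministic polynomial-time black-box reduction. Descent of a merit function alone (PLS) never can. Counting modulo a prime $p$ (PPA$_p$) can if and only if the prescribed values have no extension into the $p$-adic completion of the sphere $S^{m-1}$. Oriented path following (PPAD) and the pigeonhole principle (PPP) each can if and only if this holds for every prime.

On a box, some prime always works. On general domains, the working primes can be those at which any given unsolvable Diophantine system has no $p$-adic solution. In particular, there are three constraints on a compact four-manifold with boundary that are always feasible, but that no adaptive black-box combination of finitely many of these arguments can solve.

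**Key Words:** Equality Constraints, Global Convergence, Infeasible Stationary Point, Path Following, Total Search Problem, Hasse Principle.

**AMS subject classification:** 90C30, 68Q17, 55S36.

## 1. Introduction

An algorithm for the problem

$$(EQCP)\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0$$

must first be able to satisfy the constraints. Without regularity, it may be attracted to a point where

$$h(x)\ne0\quad\text{and}\quad\nabla h(x)h(x)=0.\tag{1.1}$$

One response is to accept such points as possible limits, as in El-Alem [8]. A second is to try to leave them. El Hallabi [9] takes a tangential step and changes the multiplier so that a merit function keeps decreasing. His convergence theory assumes properties of the iterates, including bounded multipliers. This raises the question of what can be guaranteed from hypotheses on the constraints alone.

A third response is to give up descent and follow a path, as in Scarf [22] and Chow, Mallet-Paret and Yorke [6]. A nonzero degree then replaces regularity. Johnson, Papadimitriou and Yannakakis [19] and Papadimitriou [20] formalized such convergence arguments as complexity classes, and the degree corresponds to PPAD. Nonorientable and equivariant variants lead to PPA$_2$ and PPA$_p$; see Grigni [14] and Filos-Ratsikas et al. [10].

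With fewer equations than unknowns, the degree does not account for all forced solutions. Franek and Krčál [11] showed that a system remains solvable under all perturbations of a given size exactly when a certain map into a sphere fails to extend. Čadek et al. [5] proved that this property is undecidable in general. These works concern deciding whether a solution is forced. We know of no published classification of the problem of finding it.

In this paper we give such a classification for every fixed nonextendable map into $S^{m-1}$, $m\ge3$, in every dimension. Call a prime $p$ *obstructed* if the map still fails to extend after the sphere is completed at $p$. We prove the following, for deterministic polynomial-time black-box algorithms.

1. If $p$ is obstructed, the feasibility problem reduces to PPA$_p$. If every prime is obstructed, it reduces to PPAD (Theorem 4.1).
2. If $\Pi$ is a nonempty finite set of unobstructed primes, adaptive calls to PLS, PPP and all PPA$_p$ with $p\in\Pi$ do not solve it (Theorem 6.1).
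3. An obstructed prime exists if the domain is contractible, if $m$ is even, or if the dimension is at most $2m-3$. For every odd $m\ge 3$ there are examples of dimension $2m-2$ with none (Theorems 7.1 and 7.2).

The simplest example without an obstructed prime is feasible because $-1$ is not a sum of four integer squares. It defeats the classical arguments because $-1$ is such a sum in every ring of $p$-adic integers.

Several ingredients come from earlier work. Podkorytov [21] proved that homotopy invariants of maps into spaces with finite $p$-groups as homotopy groups have finite degree. Section 4 uses a related induction, made effective on exponentially fine meshes. Section 5 builds on the adversary arguments of Beame et al. [2] and Jain et al. [18], the designs of Beame and Riis [3], and the fractional cardinalities of Grigoriev [15]. Ikenmeyer and Pak [17] study the related question of which polynomial inequalities have injective proofs. The encoding of equations by Whitehead products is from [5], and the favorable role of even $m$ appears in Vokřínek [23].

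Section 2 contains the definitions. Section 3 describes the sphere by quadratic equations and congruences. The reductions are constructed in Section 4. Section 5 treats an auxiliary search problem, which is used in Section 6 to prove the converse. Section 7 studies the obstructed primes and returns to $(EQCP)$. Section 8 contains concluding remarks.

## 2. Forced feasibility

In this section we state the problem and the model of computation. Put $d=m-1\ge2$ and $\Sigma=\{y\in\mathbb R^m:\|y\|_1=1\}$. We write $\mathbb Z_p$ for the $p$-adic integers and $\mathbb F_p$ for the field with $p$ elements.

**DEFINITION 2.1.** *A model $(X,A,H)$ consists of a compact rational polyhedron $X$ of dimension $n$, a rational subpolyhedron $A$, and a rational piecewise linear map $H:A\to\Sigma$. It is forcing if $H$ has no continuous extension $X\to\Sigma$.*

The set $X$ represents bounds and any other constraints that are enforced exactly. The model is fixed, and all constants may depend on it.

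**DEFINITION 2.2.** *The problem FEAS is the following. We are given $k$ in unary and an oracle that evaluates, to any requested precision, a $2^k$-Lipschitz map $h:X\to\mathbb R^m$ with*

$$\|h-H\|_\infty\le 1/(8m)\quad\text{on }A.\tag{2.1}$$

*We must find $x\in X$ with $\|h(x)\|_\infty\le2^{-k}$.*

For a forcing model, every such $h$ has a zero, since $h|_A$ is homotopic to $H$ in $\mathbb R^m\setminus\{0\}$.

We use the following complete problems [13, 16, 19, 20]. In each, $V$ is a set of strings and the data are given by circuits.

- **PLS.** Given $F:V\to V$ and $\Phi:V\to\mathbb Z$, find $v$ with $\Phi(F(v))\ge\Phi(v)$.
- **PPAD.** Given a directed multigraph by adjacency lists, and a vertex of nonzero excess (outdegree minus indegree), find another such vertex.
- **PPA$_p$.** This is the same problem with excesses taken modulo $p$.
- **PPP.** Given $F:V\to V\setminus\{v_0\}$, find $v\ne v'$ with $F(v)=F(v')$.

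An arc counts only if both ends list it. If the given vertex has zero excess, it is itself accepted as the answer. The class PPAD is contained in PPP and in every PPA$_p$.

A *black-box algorithm* is deterministic and runs in time polynomial in $k$. It may call solvers for specified problems in this list, on circuits that query $h$. It must succeed whichever valid answers the solvers return.

For example, suppose that a method has states of polynomial length and steps of polynomial cost, and lowers a merit function from every state that does not yield a solution. Such a method amounts to one PLS call, however many steps it takes.

**DEFINITION 2.3.** *Let $\Sigma\to\widehat\Sigma_p$ be the $p$-completion [4], which tensors all homotopy groups with $\mathbb Z_p$. The prime $p$ is obstructed if the composite $A\to\Sigma\to\widehat\Sigma_p$ does not extend to $X$.*

## 3. An arithmetic description of the sphere

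In this section we express the extension problem by equations and congruences. We use standard simplicial homotopy theory [12]. All cochains are normalized.

The *label* of $y\in\mathbb R^m$ is the first vector $e$ among $\pm e_1,\dots,\pm e_m$ that maximizes $e^Ty$. If $y$ and $y'$ have opposite labels, then

$$\|y\|_\infty+\|y'\|_\infty\le\|y-y'\|_\infty.\tag{3.1}$$

Sequences of labels without an opposite pair form a simplicial set $\Sigma_\bullet$ that is weakly equivalent to $\Sigma$.

Fix an ordered triangulation $K$ of $(X,A)$ such that $H$ varies by at most $1/(8m)$ on each simplex of $A$. Since $\|H\|_\infty\ge1/m$, the labels of $H$ at the vertices define a simplicial map $g_0:A\to\Sigma_\bullet$. Each label of a simplex has positive inner product with $H$ throughout that simplex. Hence $g_0$ represents $H$.

For a commutative ring $R$, let $E(R)$ be the simplicial set whose simplices are pairs $(a,b)$ of $R$-valued cochains on a standard simplex, of degrees $d$ and $2d-1$, such that

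$$\delta a=0,\qquad \delta b=a\cup a.\tag{3.2}$$

If $d$ is odd, we omit $b$ and the second equation. The fundamental class gives a map $\Sigma_\bullet\to E(\mathbb Z)$. By Serre's theorem it is a rational equivalence. Its homotopy fibre is simply connected and has finite homotopy groups.

**LEMMA 3.1.** *There are an integer $e$ and, for each prime $p$, a finite tower of principal fibrations $T_p\to E(\mathbb Z/p^e)$ with the following properties. The fibres are Eilenberg–MacLane complexes of finite $p$-groups. Each $T_p$ is finite in every dimension, and the tower is trivial for all but finitely many $p$. If*

$$Y=\{(a,b,(\tau_p)_p):\ (a,b)\in E(\mathbb Z),\ \tau_p\in T_p\text{ lifts }(a,b)\bmod p^e\},$$

*then $\Sigma_\bullet\to E(\mathbb Z)$ lifts to an $(n+1)$-connected map $\Sigma_\bullet\to Y$.*

*Proof.* Take the Moore–Postnikov tower of $\Sigma_\bullet\to E(\mathbb Z)$. Refine it so that every fibre is $K(\pi,j)$ with $\pi$ of prime power order. We show inductively that each stage $Y'$ has the stated form. Finitely many stages give the required connectivity.

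Suppose that the next group $\pi$ is a $p$-group. For $s\ge e$, let $Y'_{p,s}$ be the pullback of the current $T_p$ to $E(\mathbb Z/p^s)$. We claim that

$$\varinjlim_s H^*(Y'_{p,s};\pi)\longrightarrow H^*(Y';\pi)\tag{3.3}$$

is an isomorphism. It suffices to consider $\pi=\mathbb F_p$.

Multiplication by $p$ kills the reduced mod $p$ cohomology of $K(\mathbb Z,j)$, since that cohomology is generated by Steenrod operations on the fundamental class. Apply the Serre spectral sequence to $K(\mathbb Z,j)\to K(\mathbb Z/p^s,j)$ and pass to the limit. This gives the analogue of (3.3) for $K(\mathbb Z,j)$. Comparison of Serre spectral sequences gives it for $E(\mathbb Z)$, and then for the pullback of $T_p$. The fibres belonging to other primes are acyclic modulo $p$. This proves (3.3).

The next Postnikov invariant therefore comes from some $Y'_{p,s}$. Replace $e$ by $s$ and append the corresponding principal fibration to $T_p$. The standard cochain model of that fibration is finite in each dimension. □

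This is a concrete form of profinite completion [1].

Let $Y_{p,s}$ and $\widehat Y_p$ be the pullbacks of $T_p$ to $E(\mathbb Z/p^s)$ and $E(\mathbb Z_p)$. For a finite set of primes $\Pi$, let $\Lambda$ be the ring of rationals with denominators prime to $\Pi$. Define $Y_\Pi$ like $Y$, using $E(\Lambda)$ and only the primes in $\Pi$.

All these spaces are Kan complexes. Comparing bases and fibres shows that $\widehat Y_p$ is the $p$-completion of $Y$ and that $Y_\Pi$ is its localization at $\Pi$. We keep the name $g_0$ for the maps from $A$ into these spaces. Its cochains are denoted by $(a_A,b_A)$.

**LEMMA 3.2.** *A prime $p$ is unobstructed if and only if $g_0$ extends simplicially to $K\to\widehat Y_p$. If $p$ is obstructed, then for some $s$ it does not extend to $K\to Y_{p,s}$. If every prime is obstructed, then (3.2) has no complex solution on $K$ with boundary values $(a_A,b_A)$.*

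*Proof.* The first assertion follows from the connectivity in Lemma 3.1 and the Kan property. The extensions into $Y_{p,s}$ form an inverse system of finite sets, whose limit is the set of extensions into $\widehat Y_p$. This gives the second assertion.

A complex solution gives a solution in a number field. Infinitely many primes split completely in that field, so there are solutions in $\mathbb Z_p$ for infinitely many $p$. Any such $p$ with trivial tower $T_p$ is unobstructed. □

## 4. Reaching feasibility by counting

In this section we construct the reductions. We label a fine mesh and transfer the resulting cochains to the fixed mesh $K$. There they would solve an unsolvable system.

A *tower over $R$* is a simplicial set $Z$ whose simplices are tuples of $R$-valued cochains $(c_1,\dots,c_J)$ satisfying

$$\delta c_j=\kappa_j(c_{<j}).\tag{4.1}$$

Here $\kappa_j$ is a cocycle on the preceding stage $Z_{<j}$. We use only $Z=E(\mathbb Z)$ and towers over $\mathbb F_p$. In both cases the $\kappa_j$ are given by polynomials.

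Let Sd denote barycentric subdivision and $\ell$ the last vertex map. Let $S$ be the cochain map that sums, with orientations, over the pieces of a subdivided simplex. Then $S\ell^*$ is the identity.

**LEMMA 4.1.** *There are natural cochain operations $\gamma_j$ such that*

$$(rc)_j=Sc_j+\gamma_j(c_{<j})\tag{4.2}$$

*turns every map $c:\mathrm{Sd}\,K'\to Z$ into a map $rc:K'\to Z$, and $r\ell^*$ is the identity. The value of $\gamma_j$ on a simplex $\sigma$ is a fixed polynomial in the values of $c_{<j}$ on $\mathrm{Sd}\,\sigma$.*

*Proof.* Suppose that $r$ is defined on $Z_{<j}$. We need

$$\delta\gamma_j(c_{<j})=\kappa_j(rc_{<j})-S\kappa_j(c_{<j}).\tag{4.3}$$

The right side is a cocycle on Kan's complex $\mathrm{Ex}\,Z_{<j}$, and it vanishes on $Z_{<j}$. The inclusion of $Z_{<j}$ is a weak equivalence. Hence this cocycle has a primitive $\gamma_j$ vanishing on $Z_{<j}$. Over $\mathbb F_p$, every function of finitely many variables is a polynomial.

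For $E(\mathbb Z)$, take $\gamma_1=0$. By acyclic models, subdivision commutes with the Alexander–Whitney diagonal up to a natural chain homotopy. This gives a quadratic operation $\gamma$ with $\delta\gamma(a)=Sa\cup Sa-S(a\cup a)$ for cocycles $a$. Take $\gamma_2(a)=\gamma(a)-\gamma(\ell^*Sa)$. □

Iterating (4.2) produces exponentially long sums. We never evaluate them. We only record how their terms cancel.

Fix an instance of FEAS. A *count* is a formal sum $F(z)=\sum_w f(z,w)$, where $z,w$ are strings of polynomial length and $f$ is a bounded integer function computable in polynomial time. Sums and products of counts use disjoint unions and Cartesian products of the sets of terms.

Write $F\approx0$ if, for each $z$, there is a bounded integer flow on a graph of bounded degree with the following properties.

- Its vertices are the terms $w$, together with auxiliary vertices of value zero.
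- Neighbors and flow values are computable in polynomial time from $z$ and the vertex.
- The net outflow at each vertex equals its value in $R$, except at vertices from which a solution of FEAS can be computed in polynomial time.

Write $F\approx G$ if $F-G\approx0$.

**LEMMA 4.2.** *The relation $\approx$ is an equivalence relation. It is preserved by addition, by multiplication by a count, and by summation over a parameter. Suppose that boundedly many counts satisfy a fixed polynomial system up to $\approx$. Then every fixed polynomial in the ideal of the system is $\approx0$ at these counts. For $R=\mathbb F_p$, the same holds for every fixed polynomial that vanishes on all solutions of the system in $\mathbb F_p$.*

*Proof.* A computable pairing of terms with opposite values gives a flow. This proves reflexivity, the commutative ring identities, and the cancellation in telescoping sums. For symmetry, negate the flow. For transitivity, add the flows for $F-G$ and $G-G'$, identifying the two copies of the terms of $G$.

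For sums, take disjoint unions of graphs. For a product with $G$, take one copy of the flow for each term of $G$, multiplied by the value of that term. The assertion about the ideal follows.

Over $\mathbb F_p$, a polynomial vanishing on the solutions lies in the ideal generated by the system and the polynomials $t^p-t$. So it remains to show $F^p\approx F$. The nonconstant $p$-tuples of terms fall into rotation orbits of $p$ terms of equal value. Each orbit carries a flow with the required outflows modulo $p$. The constant tuples are paired with the terms of $F$. □

**THEOREM 4.1.** *Let the model be forcing. If $p$ is obstructed, a black-box algorithm solves FEAS with one PPA$_p$ call. If every prime is obstructed, one PPAD call suffices.*

*Proof.* In the first case, take $s$ from Lemma 3.2. The space $Y_{p,s}$ is simply connected and has finitely many nonzero homotopy groups, all finite $p$-groups. It is therefore equivalent to a tower $Z$ over $\mathbb F_p$. In the second case, take $Z=E(\mathbb Z)$. Fix the corresponding simplicial map $\Sigma_\bullet\to Z$.

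Put $K^i=\mathrm{Sd}^iK$ and $\eta=\min(2^{-k},1/m)/8$. Choose $L=O(k)$ so that $h$ varies by at most $\eta$ on each simplex of $K^L$. Simplices are named by the coordinates of their vertices. Their faces, pieces and images under $\ell$ are computable in polynomial time.

Label a vertex $v\in A$ of $K^L$ by $g_0(\ell^Lv)$. Label every other vertex using an $\eta$-accurate value of $h$. Call a simplex *bad* if it has opposite labels.

At a vertex in $A$, the vector that determines the label has norm at least $1/m$ and is within $1/(4m)$ of $h$. By (3.1), such a vertex cannot belong to an opposite pair. Hence (3.1) shows that every bad simplex has a vertex with $\|h\|_\infty\le4\eta$, which solves FEAS.

The labels define cochains $c^L_j$, taken to be zero on bad simplices. By induction on $j$, define counts with parameters $i$ and a simplex of $K^i$:

$$c_j^i=S^{L-i}c_j^L+\sum_{l=i}^{L-1}S^{l-i}\gamma_j(c_{<j}^{l+1}).\tag{4.4}$$

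Reindexing gives $c^i\approx rc^{i+1}$. Put

$$\epsilon_j^i=\delta c_j^i-\kappa_j(c^i_{<j}),$$

and let $\bar c^{\,i}$ be the cochains of $g_0\ell^i$ on $A$. We claim that, uniformly in the parameters,

$$\epsilon_j^i\approx0,\qquad\text{and}\qquad c_j^i\approx\bar c_j^{\,i}\ \text{ on }A.\tag{4.5}$$

Assume this for the indices below $j$. We have

$$\epsilon_j^i-S\epsilon_j^{i+1}\approx\delta\gamma_j(c_{<j}^{i+1})+S\kappa_j(c_{<j}^{i+1})-\kappa_j(rc_{<j}^{i+1}).$$

On a given simplex, the right side is a fixed polynomial in boundedly many counts. By (4.3), it vanishes whenever the earlier equations (4.1) hold on the subdivided simplex.

For $R=\mathbb Z$, this polynomial also lies in the ideal of those equations. Indeed, the only earlier equations are $\delta a=0$. These linear forms generate a direct summand of the lattice of all linear forms, because a subdivided simplex is acyclic.

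Lemma 4.2 now gives $\epsilon_j^i\approx S\epsilon_j^{i+1}$. Apply powers of $S$, sum over the levels and telescope. We obtain

$$\epsilon_j^i\approx S^{L-i}\epsilon_j^L.$$

The value of $\epsilon_j^L$ on a simplex has boundedly many terms and vanishes in $R$ unless that simplex is bad. Thus $\epsilon_j^L\approx0$, and so $\epsilon_j^i\approx0$.

On $A$ we have $\bar c^{\,i}=r\bar c^{\,i+1}$. The induction hypothesis gives

$$c_j^i-\bar c_j^{\,i}\approx S(c_j^{i+1}-\bar c_j^{\,i+1}).$$

The difference vanishes at level $L$, so telescoping again proves (4.5). The induction has a fixed number $J$ of steps. All degrees and flow values therefore stay bounded, and all running times stay polynomial.

At level $0$, (4.5) says that finitely many counts satisfy the equations of an extension $K\to Z$ of $g_0$. In the first case these equations have no solution in $\mathbb F_p$, so $1\approx0$. In the second case they have no complex solution, so Hilbert's Nullstellensatz gives $c\approx0$ for some nonzero integer $c$.

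In either case we have a flow with one known vertex that is unbalanced or already reveals a solution. Every other unbalanced vertex reveals a solution. Replacing flow values by parallel arcs gives the required instance. □

## 5. A search problem for Diophantine systems

In this section we study the problem of finding an error in a claimed bijective solution of polynomial equations.

Fix integer polynomials $P_l(t_1,\dots,t_r)$ of degree at most two, each written as a sum of monomials with coefficients $\pm1$. For a large integer $N$, substitute

$$t_i=\sum_{w\in W_i}\xi_w.$$

Here $2N$ of the $\xi_w$ are unknown bits and $N$ others are the constant $-1$.

Expand each $P_l$ into *terms*. Each term has a fixed sign and is *present* if all its bits equal one. Add $N^3$ always present dummy terms of each sign to each equation. Then $P_l(t)$ is the signed number of present terms.

An oracle supplies the bits. It also gives each term a pointer to a term of opposite sign in the same equation. Two present terms that point to each other are *matched*. A *defect* is a present term that is not matched.

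We use the following theorem of Beame and Riis [3]. For every prime $p$ and $s\ge1$, there are sets $I,I'$ with

$$|I|-|I'|=p^s,\qquad |I|\le(p+2)^s,\tag{5.1}$$

and an $\mathbb F_p$-valued function on the matchings between them with at most $2^s-1$ pairs, having two properties. Its value at the empty matching is one. Its value at any matching with fewer than $2^s-1$ pairs is the sum of its values over all ways of matching any one specified free element.

**LEMMA 5.1.** *Consider an algorithm that makes $(\log N)^{O(1)}$ queries and solver calls, and whose circuits each make $(\log N)^{O(1)}$ queries. Assume that either*

*(a) it calls only PLS; or*

*(b) it calls PLS, PPP and PPA$_p$ for $p\in\Pi$, where $\Pi$ is finite and nonempty, and $P=0$ is solvable in $\mathbb Z_p$ for every $p\in\Pi$.*

*Then, for large $N$, there are an oracle and valid solver answers for which it does not find a defect.*

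*Proof.* A *condition* specifies some bits and some disjoint matched pairs, and sets all bits of the terms in those pairs to one. The pointers of absent terms will have fixed default values. We answer a pointer query by first answering for the bits of the term. If the term is present, we then supply a partner and set the partner's bits to one.

The *branches* of a computation from a condition $\rho$ are the conditions obtained by answering its queries in all these ways. The dummy terms ensure that a branch exists. Two conditions are incompatible only if they disagree on a bit or on the partner of a term.

We show that each solver call has an answer that is forced by adding $(\log N)^{O(1)}$ entries to the current condition $\rho$. This bound will depend only on the query depth of the circuits. All conditions thus remain of polylogarithmic size. At the end we query the algorithm's output, which is then absent or matched, and complete the oracle. This will prove the lemma.

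*Calls to PLS.* Among all $v$ and all branches of $\Phi(v)$ from $\rho$, choose one with the least value. Extend it to determine $F(v)$ and $\Phi(F(v))$. The answers used in the last computation alone form a branch from $\rho$. Hence $\Phi(F(v))\ge\Phi(v)$.

For the other calls we use *weightings*. A weighting is a function $\mu$ on extensions of $\rho$, up to a sufficiently large polylogarithmic size, such that $\mu(\rho)=1$ and the weight of a condition is the sum of the weights of the answers to any query.

*Calls to PPA$_p$.* Choose $s$ so that $2^s-1$ exceeds the required size and $2^s=(\log N)^{O(1)}$. Provisionally fix all remaining bits so that $t$ agrees modulo $p^s$ with a $p$-adic solution.

In each equation, the numbers of free present terms of the two signs now differ by a multiple of $p^s$. This difference is $O(N^2)$, while both numbers exceed $N^3/2$. Since $(p+2)^s=o(N)$, we can split these terms into blocks of the form (5.1) and a balanced remainder. Use the Beame–Riis function on each block and a fixed bijection on the remainder. Their product is a weighting over $\mathbb F_p$, if conditions that disagree with these choices receive weight zero.

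We may assume that $\rho$ already determines a nonzero excess at the given vertex. The weighted mean multiplicity of an arc is the same whether computed at its head or at its tail, as one sees by running both computations in either order. The weighted mean excesses therefore sum to zero. Some other vertex has nonzero excess on some branch, and we choose that branch.

*Calls to PPP.* Since $P=0$ is solvable in characteristic zero, it has a complex solution $\zeta$. The numbers of present positive and negative terms in equation $l$ are polynomials in $t$. At $\zeta$ they have a common value $L_l=N^3+O(N^2)$.

Suppose that a condition sets $u_i$ bits of $W_i$ to one and $v_i$ to zero, and has $j_l$ pairs in equation $l$. Give it the complex weight

$$\prod_i\frac{(N+\zeta_i)_{u_i}(N-\zeta_i)_{v_i}}{(2N)_{u_i+v_i}}\ \prod_l\frac1{(L_l)_{j_l}},\tag{5.2}$$

where $(z)_j$ is the falling factorial. Additivity for bit queries is immediate.

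For integer $\zeta_i\in[-N,N]$, the first product describes uniformly random sets of $N+\zeta_i$ bits. Summing it over the events that a term of a given sign is present multiplies it by the number of present terms of that sign. This is a polynomial identity in $\zeta$, so it also holds at our complex solution. Omitting the matched terms leaves the factor $L_l-j_l$. This proves additivity for partner queries.

Every linear factor in (5.2) has argument $O(1/N)$. The real part of (5.2), normalized at $\rho$, is therefore a positive weighting $\mu$.

We claim that pairwise incompatible extensions of a condition have total weight at most the weight of that condition. Use induction on the largest number of additional entries in a member of the family. A family with at most one member is covered by positivity and additivity. Otherwise, pick a member and query all its additional bits and both terms of each of its additional pairs. Every member has an additional entry that these queries settle. On each resulting branch, the members that remain compatible thus have fewer additional entries. Apply the induction hypothesis and sum over the branches. For families with $D$ additional entries, this uses only $O(D^2)$ entries.

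Suppose now that no two compatible branches of $F(v)$ and $F(v')$, with $v\ne v'$, have the same value. For each value, the branches producing it have total weight at most one. For each $v$, the branches have total weight one. Hence $|V|\le|V|-1$, which is impossible. The union of two compatible branches therefore forces a collision. □

## 6. Necessity of an obstructed prime

In this section we embed the problem of Section 5 in FEAS.

We use the edgewise subdivision [7] of $K$ associated with a finite ordered set $U$ of indices. A $j$-simplex is a weakly increasing sequence of vertices of one simplex of $K$, divided into consecutive blocks of length $j+1$, one for each $u\in U$. The simplices have size of order $1/|U|$ and boundedly many shapes.

Selecting block $u$ gives a simplicial map $\ell_u$ to $K$, linearly homotopic to the identity. Call $u$ *active* on a simplex if its block is not constant. At most $n$ indices are active on any simplex.

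The usual prism formula gives operators $\theta_{u,v}$, with $\theta_{u,u}=0$, such that

$$\delta\theta_{u,v}+\theta_{u,v}\delta=\ell_u^*-\ell_v^*.\tag{6.1}$$

They preserve vanishing on $A$. By normalization, in positive degrees $\ell_u^*c$ vanishes unless $u$ is active, and $\theta_{u,v}c$ vanishes unless $u$ or $v$ is active.

Given a system $P$ and an oracle as in Section 5, a *local map* will mean a simplicial map from a subcomplex of such a subdivision, with $|U|=N^{O(1)}$, that has three properties.

- Its image lies in a finite simplicial set independent of $N$ and of the oracle.
- With $O(1)$ queries we can decide whether a simplex is in its domain and, if so, find its image.
- From a simplex outside its domain we can find a defect with $O(1)$ queries.

**LEMMA 6.1.** *Let $\Pi$ be a nonempty finite set of unobstructed primes. There is a system $P$, solvable in every $\mathbb Z_p$ with $p\in\Pi$, whose oracles define local maps from $X$ to $Y_\Pi$. On all of $A$ these maps equal $g_0\ell_0$, for a distinguished index $0$.*

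*Proof.* Choose extensions $(\hat a_p,\hat b_p,\tau_p):K\to\widehat Y_p$, and put $M=\prod_{p\in\Pi}p^e$.

By Smith normal form and the Chinese remainder theorem, there is a $\Lambda$-valued cocycle $a_0$ extending $a_A$ such that $a_0\equiv\hat a_p\pmod{p^e}$ for all $p\in\Pi$. If $d$ is odd, then $a_0$ and the $\tau_p$ already define an extension into $Y_\Pi$, and no equations are needed.

Assume that $d$ is even. Choose an integer cochain $b_0$ extending $b_A$ and congruent to each $\hat b_p$ modulo $p^e$. Let $a_1,\dots,a_r$ be $M$ times a basis of the integer $d$-cocycles vanishing on $A$. Let the $b_i$, $i>r$, be $M$ times a basis of the integer $(2d-1)$-cochains vanishing on $A$. With $t_0=1$, consider

$$\Big(\sum_{i=0}^r t_ia_i\Big)\cup\Big(\sum_{i=0}^r t_ia_i\Big)-\delta\Big(b_0+\sum_{i>r}t_ib_i\Big)=0.\tag{6.2}$$

This equation is solvable in each $\mathbb Z_p$, $p\in\Pi$. Its coefficients are

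$$a_0\cup a_0-\delta b_0,\qquad a_i\cup a_j\quad((i,j)\ne(0,0)),\qquad-\delta b_i\quad(i>r).$$

They are cocycles that vanish on $A$ and have values in $M\Lambda$. Choose a basis $z_l$ of the free abelian group they generate. The coordinates of (6.2) in this basis are our equations $P_l=0$.

Put $W_0=\{0\}$ and $\xi_0=1$. For $w\in W_i$ with $i\le r$, put $\alpha_w=a_i$. The index set $U$ consists of:

- the elements of all the $W_i$;
- the ordered pairs $(w,w')\ne(0,0)$ from $W_0\cup\dots\cup W_r$;
- $N^3$ dummy indices.

Assign each term of $P$ to the index from which it arises. Constant terms go to $0$, and each dummy index receives one dummy term of each sign per equation. Every index then owns boundedly many terms.

For a pair $u=(w,w')$, define

$$\beta_u=\theta_{w,u}\alpha_w\cup\ell_{w'}^*\alpha_{w'}+\ell_u^*\alpha_w\cup\theta_{w',u}\alpha_{w'}.$$

Since $d$ is even, (6.1) gives

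$$\delta\beta_u=\ell_w^*\alpha_w\cup\ell_{w'}^*\alpha_{w'}-\ell_u^*(\alpha_w\cup\alpha_{w'}).\tag{6.3}$$

Since $d\ge2$, the cochain $\beta_u$ vanishes unless $u$ is active or both $w$ and $w'$ are active. Set

$$a=\sum_{i\le r}\sum_{w\in W_i}\xi_w\ell_w^*a_i,$$

$$b=\ell_0^*b_0+\sum_{i>r}\sum_{w\in W_i}\xi_w\ell_w^*b_i+\sum_{u=(w,w')}\xi_w\xi_{w'}\beta_u+\sum_{\text{matched pairs}}\theta_{u,v}z_l.\tag{6.4}$$

In the last sum, the pair belongs to equation $l$, and $u$ and $v$ own its positive and negative terms. Then $\delta a=0$. By (6.1) and (6.3),

$$a\cup a-\delta b=\sum_{\text{defects}}\pm\,\ell_u^*z_l,\tag{6.5}$$

where $u$ owns the defect.

Modulo $M$, we have $(a,b)\equiv\ell_0^*(a_0,b_0)$. Thus $(a,b,(\tau_p\ell_0)_p)$ is a map into $Y_\Pi$ on the subcomplex where (6.5) vanishes. This subcomplex contains $A$, and there the map is $g_0\ell_0$.

On a given simplex, only boundedly many summands of $a$ and $b$ are nonzero. They are found from the active indices with $O(1)$ queries, and their values lie in a fixed finite set. If (6.5) is nonzero on a face of a simplex, then an active index owns a defect. The map is therefore local. □

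**THEOREM 6.1.** *Let the model be forcing.*

*(a) No black-box algorithm that calls only PLS solves FEAS.*

*(b) If $\Pi$ is a nonempty finite set of unobstructed primes, no black-box algorithm that calls PLS, PPP and PPA$_p$ for $p\in\Pi$ solves FEAS.*

*Both assertions hold even if $h$ is smooth on the ambient space and the oracle also supplies its derivatives.*

*Proof.* We begin with (b). The images of the maps in Lemma 6.1 lie in a fixed finite complex of dimension at most $n$. By Lemma 3.1, this complex lifts to the localization of $\Sigma$ at $\Pi$, and the resulting map on $A$ is homotopic to $H$.

This localization is a telescope of self-maps of $\Sigma$ with degrees prime to $\Pi$. By compactness, the lift and the homotopy lie in a finite stage. We may therefore take both in the mapping cylinder $C$ of a single map $\Sigma\to\Sigma$ of degree $q$ prime to $\Pi$. Regard $\Sigma$ as the source end of $C$, and triangulate the pair $(C,\Sigma)$. We have obtained a partially defined map $g_1$ from $X$ to $C$.

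We next construct a partially defined map $g_2$ from $C$ to $\Sigma$. Let $b_0'$ be an integer $d$-cochain on $C$ extending a fundamental cocycle of $\Sigma$. Let the $b_i'$ form a basis of the integer $d$-cochains vanishing on $\Sigma$. Since $H^{d+1}(C,\Sigma;\mathbb Z)=\mathbb Z/q$, the system

$$-\delta\Big(b_0'+\sum_i t_i'b_i'\Big)=0\tag{6.6}$$

is solvable in $\mathbb Z[1/q]$, and hence in each $\mathbb Z_p$ with $p\in\Pi$. Add it to $P$.

Formula (6.4), with the $b_i'$ and without the cochains $\beta_u$, gives a local map from $C$ to $K(\mathbb Z,d)$. Its image has dimension at most $d+1$, so it lifts to $\Sigma$. This defines $g_2$, whose restriction to $\Sigma$ has degree one.

All the fixed maps and homotopies may be taken Lipschitz. We can also arrange that $g_1=H$ on $A$. To do so, place the homotopy from $g_1|_A$ to $H$ on $A\times[0,1]$. Then precompose with a fixed piecewise linear map

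$$X\longrightarrow (X\times\{0\})\cup(A\times[0,1])$$

that sends $x\in A$ to $(x,1)$. The homotopy does not depend on the oracle and has Lipschitz constant $N^{O(1)}$. In the same way, arrange that $g_2$ is the identity on $\Sigma$.

Extend $g_2$ to $h_2:C\to\mathbb R^m$ by filling its missing simplices in order of dimension, radially and with value zero at each barycenter. Extend $h_2g_1$ to $h:X\to\mathbb R^m$ in the same way. These fillings are made before the precompositions just described.

Then $h=H$ on $A$, and $h$ has Lipschitz constant $N^{O(1)}$. Each value of $h$ requires $O(1)$ queries. If $h(x)\notin\Sigma$, then $O(1)$ queries reveal a defect.

To obtain a smooth instance, extend $h$ to the ambient space using a fixed Lipschitz neighborhood retraction and a cutoff. Average its values on a grid of spacing $N^{-c}$ with a smooth partition of unity of bounded overlap. For a large constant $c$, this changes $h$ by at most $1/(8m)$. Values and derivatives of the new map still require $O(1)$ queries.

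Take $k=O(\log N)$ large enough that $2^k$ bounds the Lipschitz constant and $2^{-k}<1/(2m)$. Every solution of FEAS then reveals a defect. An algorithm as in (b) would contradict Lemma 5.1(b).

For (a), let $C$ be the ball bounded by $\Sigma$, and let $g_1:X\to C$ be any piecewise linear extension of $H$. Use only (6.6), and argue in the same way. Lemma 5.1(a) does not require the system to be solvable. □

**COROLLARY 6.1.** *For every forcing model, FEAS is black-box solvable with PPA$_p$ calls if and only if $p$ is obstructed. It is black-box solvable with PPAD calls, or with PPP calls, if and only if every prime is obstructed. Allowing PLS calls changes none of these assertions.*

*Proof.* Combine Theorems 4.1 and 6.1 with the inclusion of PPAD in PPP. □

## 7. Existence of obstructed primes

In this section we determine the dimensions in which an obstructed prime must exist.

**THEOREM 7.1.** *A forcing model has an obstructed prime if $m$ is even, if $n\le2m-3$, or if $X$ is contractible.*

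*Proof.* Suppose that no prime is obstructed, and choose an extension into each $\widehat Y_p$. It suffices to find an integer solution of (3.2) that has the given boundary values and agrees with these extensions modulo $p^e$ whenever $T_p$ is nontrivial. Such a solution gives an extension into $Y$, and hence into $\Sigma$, which is a contradiction.

Consider a linear integer system with a chosen solution in every $\mathbb Z_p$. By Smith normal form and the Chinese remainder theorem, it has an integer solution approximating any finitely many of the chosen ones.

If $m$ is even, (3.2) is linear. If $n\le2m-3$, its second equation is empty. In the remaining case $X$ is contractible, so we can write $a=\delta u$ and $b=u\cup\delta u+v$. The equations become

$$\delta u|_A=a_A,\qquad\delta v=0,\qquad u|_A\cup a_A+v|_A=b_A,$$

which are again linear. □

This gives a guarantee for $(EQCP)$ with no assumption on the rank of $\nabla h$ or on points satisfying (1.1).

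**COROLLARY 7.1.** *Let the model be forcing, with $X$ a box and $\partial X\subset A$. Suppose that $f$ and $h$ have rational values computable in polynomial time at rational points, and that (2.1) holds. Suppose that their values, their gradients and the Lipschitz constants of their gradients are bounded by $2^k$. Let $\varepsilon=2^{-k}\le1/(2m)$. For some prime $p$ depending only on the model, one PPA$_p$ call and one PLS call produce $(x,\lambda)$ with*

$$\|h(x)\|_2\le\varepsilon,\qquad\|\nabla f(x)+\nabla h(x)\lambda\|_2\le\varepsilon.$$

*Proof.* Theorems 7.1 and 4.1 give $x_0$ with $\|h(x_0)\|_2\le\varepsilon/2$. Put $\Phi=f+r\|h\|_2^2$, where $r=3\cdot2^k/\varepsilon^2$.

If $\Phi(x)\le\Phi(x_0)$, then $\|h(x)\|_2^2\le(2/3+1/4)\varepsilon^2$. By (2.1), such a point is at distance at least $2^{-O(k)}$ from $\partial X$.

Use PLS to find a local minimizer of $\Phi$ on a coordinate grid through $x_0$, sending states outside this level set to $x_0$. The gradient of $\Phi$ has Lipschitz constant $2^{O(k)}$. A grid of spacing $2^{-ck}$, with $c$ a large constant, therefore gives $\|\nabla\Phi(x)\|_2\le\varepsilon$. Take $\lambda=2rh(x)$. □

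The next theorem shows that the conditions on $m$ and $n$ in Theorem 7.1 are sharp.

**THEOREM 7.2.** *Let $m\ge3$ be odd, and let a system of integer polynomial equations have no integer solution. There is a forcing model of dimension $2m-2$ whose unobstructed primes are exactly the primes $p$ for which the system is solvable in $\mathbb Z_p$.*

*Proof.* Introduce variables for products to write the system as

$$\sum_{i,j=0}^r c_{lij}t_it_j=0,\qquad t_0=1.$$

This preserves solvability in every commutative ring.

Following [5], take a wedge of $d$-spheres with classes $\iota_0,\dots,\iota_r$. For each $l$, attach a $2d$-cell along the sum of Whitehead products $\sum c_{lij}[\iota_i,\iota_j]$. Let $A$ be the sphere with class $\iota_0$, and let $H$ have degree one. Replace this pair by a homotopy equivalent polyhedral pair of the same dimension.

Let $\iota$ generate $\pi_d(\Sigma)$. A map from the wedge to $\Sigma$, or to $\widehat\Sigma_p$, sends $\iota_i$ to $t_i\iota$, with $t_i$ in $\mathbb Z$ or in $\mathbb Z_p$. Whitehead products in $\widehat\Sigma_p$ are $\mathbb Z_p$-bilinear, because additive maps between finitely generated $\mathbb Z_p$-modules are $\mathbb Z_p$-linear. The map therefore extends over cell $l$ exactly when

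$$\Big(\sum c_{lij}t_it_j\Big)[\iota,\iota]=0.$$

Since $d$ is even, $[\iota,\iota]$ has infinite order. So this is the $l$th equation, over either ring. □

The equation $t_1^2+t_2^2+t_3^2+t_4^2=-1$ is solvable in every $\mathbb Z_p$. For odd $p$, two squ, two squares suffice, by counting residues and applying Hensel's lemma. For $p=2$, the number $-7$ is a square, and $-1=-7+4+1+1$. Theorem 7.2 thus gives forcing models with no obstructed prime for every odd $m\ge3$. For $m=3$, the domain can be a manifold.

**COROLLARY 7.2.** *Let $X_r$ be the connected sum of $r$ copies of $\mathbb{CP}^2$ with an open ball removed, and let $A=\partial X_r$. There is a map $H:A\to S^2$ of Hopf invariant $\pm1$ for which the model is forcing and the following hold.*

*(a) For $r=1$, FEAS is black-box solvable with PPA$_p$ calls exactly when $p\not\equiv1\pmod4$.*

*(b) For $r=4$, no black-box algorithm that calls PLS, PPAD, PPP and finitely many of the PPA$_p$ solves FEAS.*

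*Proof.* The manifold $X_r$ is homotopy equivalent to a wedge of $r$ two-spheres. Its boundary represents $\sum_i\iota_i\circ\eta$, where $\eta$ is the Hopf class. Let $H$ represent $-\eta$.

We have $[\iota,\iota]=\pm2\eta$, and $\pi_3$ is torsion free for both the sphere and its completions. Hence $(t\iota)\circ\eta=t^2\eta$ in each of these spaces. An extension therefore exists exactly when $\sum t_i^2=-1$ is solvable in the corresponding ring.

There is no integer solution. For $r=1$, there is a solution in $\mathbb Z_p$ exactly when $p\equiv1\pmod4$. For $r=4$, there is one for every $p$. Apply Theorems 4.1 and 6.1. □

## 8. Concluding Remarks

For every fixed forcing model with at least three constraints, we have determined which of PLS, PPAD, PPP and PPA$_p$ suffices to reach feasibility in the black-box setting. Theorem 6.1(a) shows that no rule of polynomial cost for leaving the points (1.1) can make a merit function method succeed from every state on every instance. Further hypotheses, such as those placed on the iterates in [9], are therefore unavoidable for such methods. On a box, descent combined with counting modulo one suitable prime is enough. On the manifold $X_4$, even the combination of all the classical arguments considered here fails.

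The lower bounds concern deterministic black-box algorithms. They do not separate complexity classes in the unrelativized setting. The reductions of Section 4 are not proposed as practical methods, and we have not estimated how their constants grow with the dimension. It remains open whether they can be made polynomial in the dimension as well.
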